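# Existence of Fixed Points in Generalized Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized belief propagation (GBP) refines loopy belief propagation by passing messages between overlapping clusters of variables. Loopy belief propagation has a fixed point for every model with positive factors, but it has been open which choices of clusters keep this guarantee. We show that the answer depends on the topology of the clusters. If they generate a 2-collapsible simplicial complex, as convex windows in the plane do, then every local minimum of the Kikuchi free energy is a GBP fixed point. If they are the faces of a closed surface, such as the plaquettes of a periodic square lattice, then some Ising model has no GBP fixed point at all. For clusters that pairwise share at most two variables, the Kikuchi optimum is always attained at a fixed point if and only if the complex is 2-collapsible.

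## 1. Introduction

Message-passing algorithms estimate the marginals of a graphical model by adjusting local beliefs until they agree on their overlaps. Their output is a fixed point, so any discussion of their convergence or accuracy presupposes that one exists.

**Fixed points of belief propagation.** For loopy belief propagation (BP) with positive factors, existence has two classical proofs. The update maps a compact convex set of positive messages to itself, so Brouwer's theorem applies. Alternatively, the Bethe free energy has no local minimum on the boundary of its domain (Yedidia et al., 2005).

**Inference with clusters.** GBP (Yedidia et al., 2005) replaces the Bethe free energy by the cluster approximation of Kikuchi (1951), and neither proof carries over. The update divides by messages, and the entropy has several layers of alternating sign. Sergeant-Perthuis and Boitel (2025) prove existence for factor graphs and point out that the argument does not apply to general region posets. To our knowledge, the question was unresolved even for the plaquettes of the periodic square lattice.

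**Contributions.** We prove three theorems. (1) GBP has a fixed point for every positive model whose cluster complex is 2-collapsible, with no restriction on cluster sizes, state spaces or interaction strengths (Theorem 4.3). (2) Every closed polyhedral surface carries a zero-field Ising model with no GBP fixed point (Theorem 5.7). (3) When clusters overlap in at most two variables, 2-collapsibility is exactly the condition under which a fixed point always attains the Kikuchi optimum (Theorem 6.1). Results (1) and (2) settle the existence question for clusters made of faces of a surface. For arbitrary clusters we prove only that 2-collapsibility is sufficient.

The failure in (2) is stronger than non-convergence. Damping, rescheduling and double-loop algorithms change how a solution is sought, whereas here the equations have no solution.

## 2. Main Results

Throughout, factors are strictly positive and a fixed point has strictly positive messages. Table 1 lists the consequences for standard choices of clusters.

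**Existence (collapses → fixed points).** A pair of variables that lies in only one cluster can be removed from the complex, and the free energy changes by one conditional mutual information (Lemma 4.2). If all pairs can be removed in turn, we construct a direction of infinite descent at every boundary point of the local polytope. All local minima are then interior.

**Non-existence (closed surfaces).** A fixed point at low temperature lies close to a solution of a piecewise linear system (Proposition 5.2). On a closed surface, every solution of this system must polarize some spin (Lemma 5.6). We choose couplings under which no spin can be polarized. This excludes all fixed points, including unstable and symmetry-breaking ones, on an open set of models.

**A converse for small overlaps.** If clusters share at most two variables and the collapses get stuck, the remaining complex carries an Ising model whose Kikuchi minimizers all contain zeros.

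| Clusters | Fixed point for every positive model? |
|---|---|
| Translates of a convex window in the plane | Yes |
| Faces of a closed surface, at least one omitted | Yes |
| All faces of a closed surface | No |
| Plaquettes of a square lattice with free boundary | Yes |
| Plaquettes of a periodic square lattice | No |
| Plaquettes or cubic windows in dimension $d\ge3$ | No, given suitable evidence |
| All triples of $n\ge4$ variables | No, given suitable evidence |

*Table 1. Summary of Corollaries 4.5 and 5.8 and Theorem 5.7.*

## 3. Background

**Cluster complexes.** Let $V$ be a set of $n$ variables with finite nonempty state spaces $E_v$. Fix a family of *clusters* covering $V$, none contained in another. Their subsets form a simplicial complex $\mathcal K$. A *region* is a nonempty intersection of clusters. The *counting numbers* $c_r=\sum_{A\in\mathcal K,\,A\supseteq r}(-1)^{|A\setminus r|}$ are the unique solution of

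$$\sum_{r\in\mathcal K,\ r\supseteq A}c_r=1\qquad(A\in\mathcal K).\tag{1}$$

Each nonempty $A\in\mathcal K$ lies in a smallest region $\bar A$. By uniqueness, $c_r$ is therefore the usual Kikuchi counting number on regions, and vanishes on the other nonempty simplices.

**Definition 3.1 (Kikuchi free energy).** A *positive model* is a distribution proportional to $e^{-H}$, where $H(x)=\sum_{r\in\mathcal K}H_r(x_r)$ with real-valued $H_r$. The *local polytope* $L$ consists of the families $q=(q_r)_{r\in\mathcal K}$ of distributions that are consistent under marginalization. With $S$ the Shannon entropy and $\langle H,q\rangle=\sum_r\mathbb E_{q_r}H_r$, put

$$F(q)=\langle H,q\rangle-\sum_r c_rS(q_r).$$

**Generalized belief propagation.** Draw an arrow $P\to Q$ between regions $P\supsetneq Q$ that have no region strictly between them. Each arrow carries a message $m_{P\to Q}(x_Q)>0$. The belief of a region $r$ is

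$$b_r\ \propto\ \exp\Big(-\sum_{A\subseteq r}H_A\Big)\prod_{P\to Q:\ Q\subseteq r,\ P\not\subseteq r}m_{P\to Q}.$$

The update multiplies $m_{P\to Q}$ by the marginal of $b_P$ on $Q$ and divides it by $b_Q$.

**Definition 3.2 (Fixed point).** A *GBP fixed point* is a family of positive messages whose beliefs are consistent.

Positivity is needed for the update to be defined. Consistency alone would be vacuous on the surfaces below, where point-mass messages at any configuration give consistent beliefs.

The next lemma is known (Yedidia et al., 2005; Peltre, 2019). Its proof, like all others, is in Appendix B.

**Lemma 3.3.** *For a strictly positive $q\in L$, the following are equivalent:*

1. *$q$ is the family of beliefs of a GBP fixed point;*
2. *$q$ is a stationary point of $F$ on $L$;*
3. *the function $H+\sum_rc_r\log q_r$ is constant.*

**Remark 3.4 (Evidence).** Observing a variable replaces its state space by a singleton. If $U$ is the set of unobserved variables, then $L$ and $F$ become those of the induced complex $\{r\cap U:r\in\mathcal K\}$. Indeed, the numbers $c'_A=\sum_{r\cap U=A}c_r$ satisfy (1) on that complex.

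## 4. Collapses and Existence

### 4.1 Removing a free pair

**Definition 4.1.** A pair $\{u,v\}\in\mathcal K$ is *free* if it lies in exactly one cluster. *Collapsing* it deletes all simplices that contain both $u$ and $v$. The clusters of the new complex are its maximal simplices. A complex is *2-collapsible* if a sequence of such collapses leaves only isolated vertices.

This is the case $d=2$ of Wegner's $d$-collapsibility (Appendix A).

**Lemma 4.2 (One collapse).** *Let $\mathcal K'$ arise from $\mathcal K$ by collapsing the free pair $\{u,v\}$ of the cluster $\tau$, and let $W=\tau\setminus\{u,v\}$. Primes denote objects of $\mathcal K'$.*

*(a) For every function $\varphi$ on $\mathcal K$,*

$$\sum_rc_r\varphi(r)=\sum_rc'_r\varphi(r)+\big[\varphi(\tau)-\varphi(\tau-u)-\varphi(\tau-v)+\varphi(W)\big].\tag{2}$$

*(b) Every $p\in L'$ extends to a point of $L$ by $p_\tau=p_{\tau-u}\,p_{\tau-v}/p_W$, with $0/0=0$. We call this the Markov extension.*

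*(c) If $H$ is a model on $\mathcal K'$, then every global minimizer of $F$ restricts to a global minimizer of $F'$.*

**Theorem 4.3 (Existence).** *Let $\mathcal K$ be 2-collapsible. For every positive model on $\mathcal K$, every local minimizer of $F$ on $L$ is strictly positive. In particular, GBP has a fixed point that attains $\min_LF$.*

### 4.2 Families of 2-collapsible complexes

For a cluster $\tau$, let $G_\tau$ be the graph on $\tau$ whose edges are the pairs that also lie in another cluster.

**Lemma 4.4 (Splitting).** *Suppose $\tau=A\cup B$, where $A,B\subsetneq\tau$ share at most one vertex and no edge of $G_\tau$ joins $A\setminus B$ to $B\setminus A$. Then a sequence of collapses yields the complex generated by $A$, $B$ and the other clusters. After at most $\binom n2$ such splits, every cluster $\tau$ is either a singleton, or has $|\tau|\ge3$ and a 2-connected graph $G_\tau$.*

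A *closed polyhedral surface* is a finite cell decomposition of a connected closed surface in which the graph is simple, each face is bounded by a cycle, and two faces meet in nothing, one vertex or one edge. We identify cells with their vertex sets.

**Corollary 4.5.** *The conclusion of Theorem 4.3 holds in each of the following cases.*

*(a) $V\subset\mathbb R^2$, and $\mathcal K$ consists of the subsets of $V$ that fit in a translate of a fixed nonempty convex set $\Omega$. This includes $k\times l$ windows on a grid with free boundary.*

*(b) $\mathcal K$ is generated by cells of a closed polyhedral surface, with at least one face omitted.*

*(c) Any two clusters share at most one variable.*

Case (c) is the classical result for the Bethe free energy.

## 5. Closed Surfaces and Non-Existence

### 5.1 The zero-temperature equations

Let $\Xi$ be the finite set of extreme points of $L$. It contains the point mass at each configuration. Let $\gamma$ be the smallest positive entry of any $\xi\in\Xi$.

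**Definition 5.1 (Tropical solution).** Assign a *level* $\lambda_\xi\ge0$ to each $\xi\in\Xi$, with $\min_\xi\lambda_\xi=0$, and put

$$w_r(x)=\min\{\lambda_\xi:\xi_r(x_r)>0\}.$$

We call $w$ a *tropical solution* for $H$ if $\sum_rc_rw_r-H$ is constant.

Every such family satisfies

$$\min w_r=0,\qquad w_A(y)=\min\{w_r(x):x_A=y\}\quad(A\subseteq r).\tag{3}$$

**Proposition 5.2.** *Suppose $H$ has no tropical solution. Then there is $\delta>0$ such that, for all sufficiently large $\beta$, no model $H'$ with $\|H'-\beta H\|_\infty\le\delta\beta$ has a GBP fixed point.*

### 5.2 Tropical solutions on a surface

Let the clusters be all the faces of a closed polyhedral surface $\Sigma$ with $N$ cells. The counting numbers are $1$ on faces, $-1$ on edges and $1$ on vertices. Take spins $x_v=\pm1$ and

$$H(x)=\sum_{e=uv}J_e\,\mathbf 1[x_ux_v\ne\sigma_e],\tag{4}$$

where $J_e>0$ and the signs $\sigma_e=\pm1$ have product $+1$ around each face. An edge is *violated* if its indicator is $1$. A configuration of a cell is *satisfying* if it violates no edge of the cell. Each cell has exactly two, and they are opposite. Write $J(v)=\sum_{e\ni v}J_e$.

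In the next three lemmas, $w$ is a tropical solution for (4).

**Lemma 5.3 (Submodularity).** *If $r$ is an edge or a face, then $w_r$ is an affine function of the spins plus a combination, with strictly positive coefficients, of the violation indicators of the edges of $r$. Consequently, for a satisfying configuration $z$ of a face $f$ and $A,B\subseteq f$,*

$$w_{A\cup B}(z)+w_{A\cap B}(z)\le w_A(z)+w_B(z).\tag{5}$$

**Lemma 5.4 (Influence).** *For every edge $e=uv$ and every $s=\pm1$,*

$$w_v(\sigma_es)\le w_u(s)+\max\{0,\ J(v)-2J_e\}.$$

**Lemma 5.5 (Domain walls).** *Let $t=\max_{v,s}w_v(s)$ and $C=2Nn/\gamma$.*

*(a) If $\lambda_\xi\le t$ and $J_e>Ct$, then $\xi$ violates $e$ with probability zero.*

*(b) $\min_eJ_e\le Ct$. In particular, $t>0$.*

### 5.3 Models without fixed points

**Proposition 5.6.** *On every closed polyhedral surface, some Hamiltonian of the form (4) has no tropical solution. On the sphere it can be taken ferromagnetic, with $\sigma\equiv+1$.*

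Propositions 5.2 and 5.6 together give our second theorem.

**Theorem 5.7 (Non-existence).** *Let the clusters be the faces of a closed polyhedral surface. There is a zero-field Ising Hamiltonian $H$ on its edges such that, for all sufficiently large $\beta$, the model $e^{-\beta H}$ has no GBP fixed point. For some $\delta>0$, the same holds for every model $H'$ with $\|H'-\beta H\|_\infty\le\delta\beta$.*

**Corollary 5.8.** *Some positive pairwise binary model has no GBP fixed point for the following clusters:*

*(a) the plaquettes of any periodic $k\times l$ lattice with $k,l\ge3$.*

*After suitable variables are observed, the same holds for:*

*(b) all triples of $n\ge4$ variables;*

*(c) the plaquettes of a box in $\mathbb Z^d$, $d\ge3$, with at least two sites per side;*

*(d) the cubic windows with $k\ge2$ sites per side, in a box in $\mathbb Z^d$, $d\ge3$, with at least $2k-1$ sites per side.*

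The couplings in Proposition 5.6 are large and inhomogeneous. Appendix C shows that on four spins the uniform ferromagnet already suffices.

## 6. Characterization for Small Overlaps

Triangles of a graph, plaquettes of a cubic lattice in any dimension, and faces of a polyhedral surface all overlap in at most two variables. For such clusters, Theorem 4.3 has an exact converse.

**Theorem 6.1.** *Suppose that any two clusters share at most two variables. The following are equivalent:*

1. *$\mathcal K$ is 2-collapsible.*
2. *For all state spaces and all positive models, every local minimizer of $F$ comes from a GBP fixed point.*
3. *For every zero-field Ising model on $\mathcal K$, some global minimizer of $F$ comes from a GBP fixed point.*

*These conditions hold exactly when repeated splitting, in any order, leaves only singletons. They can therefore be tested in polynomial time.*

## Future Work

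We do not know whether 2-collapsibility remains necessary when clusters have larger overlaps. For a general non-collapsible complex with small overlaps, we show that no fixed point attains the optimum, but we do not exclude other fixed points. It would also be useful to know how often non-existence occurs for random couplings.

## Impact Statement

This work is theoretical. It gives a test for choosing clusters so that GBP is well posed.

---

# Appendix

## Earlier Work on Kikuchi Fixed Points

Pakzad and Anantharam (2005), Heskes (2006), and Loh and Wibisono (2014) give conditions under which the Kikuchi free energy is convex. Peltre (2020) treats retractable hypergraphs, where there is a single critical point. Sergeant-Perthuis and Boitel (2025) show that deformation retractions of two-layer posets preserve critical points. Theorem 4.3 allows any number of layers and needs neither convexity nor uniqueness. It builds on the infinite-slope argument of Yedidia et al. (2005). The entropy decomposition obtained by iterating (2) parallels the vine decompositions of Bedford and Cooke (2002).

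The closest structural result is due to Welling et al. (2005). They call a region graph non-singular if it has a unique fixed point when all factors are uniform. They characterize singular loop region graphs by the presence of a set of loops in which every edge is shared. Lemma 4.4 is a version of their split operation, and the obstruction in Theorem 6.1 is of the same kind as theirs. Their question concerns extra fixed points of the uniform model, while ours concerns missing fixed points of arbitrary models.

Lage-Castellanos et al. (2011) relate the spin-symmetric plaquette equations to BP on the dual lattice, which is the domain-wall picture behind Lemma 5.5. A closed-form study of ring clusters on lattices (arXiv:2612.06364) finds ranges of magnetization that no positive solution attains. Theorem 5.7 excludes all solutions of a finite model, with no symmetry assumed. Proposition 5.2 is an elementary instance of passing to a logarithmic limit set (Bergman, 1971).

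## A. Topological Background

We use three published facts.

**(T1) Convex sets.** The nerve of a finite family of convex sets in $\mathbb R^2$ can be deleted entirely by repeating one step: choose a simplex with at most two vertices that lies in a unique maximal simplex, and remove all simplices containing it (Wegner, 1975). A step at a vertex $v$ can be simulated by collapsing the pairs containing $v$ one at a time, which leaves $v$ isolated. A single simplex can be reduced in the same way. Such a nerve is therefore 2-collapsible in the sense of Definition 4.1.

**(T2) Surfaces.** A connected closed surface other than the sphere has $H^1(\Sigma;\mathbb Z/2)\ne0$. Equivalently, there are edge signs with product $+1$ around every face and product $-1$ around some cycle.

**(T3) Planar orderings.** The vertices of a 2-connected plane graph can be ordered $v_1,\dots,v_n$ so that $v_1v_n$ is an edge and every other vertex has both an earlier and a later neighbor (Lempel et al., 1967). In such an ordering, the edges from a vertex to its earlier neighbors are consecutive around it. Moreover, each face is bounded by two increasing paths from its first vertex to its last (Rosenstiehl and Tarjan, 1986; Tamassia and Tollis, 1986).

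## B. Proofs

### B.1 Fixed points and collapses

**Proof of Lemma 3.3.** Every $p\in L$ is the family of marginals of a signed measure (Kellerer, 1964). Explicitly, take $\sum_rc_r\,p_r\otimes\mathrm{unif}_{V\setminus r}$. Its marginal on $A\in\mathcal K$ is $p_A$, because (1) and inclusion–exclusion give $\sum_{r\cap A=B}c_r=\mathbf 1[B=A]$. Hence $\langle g,p\rangle$ depends only on the function $g$ and not on its decomposition. Since point masses lie in $L$, this pairing is constant on $L$ exactly when $g$ is constant. The derivative of $F$ at $q$ toward $p$ is $\langle g,p\rangle-\langle g,q\rangle$ for $g=H+\sum_rc_r\log q_r$. So statements 2 and 3 are equivalent.

Assume statement 1. By (1), in $\prod_rb_r^{c_r}$ each factor $e^{-H_A}$ with $A\neq\emptyset$ has exponent $1$, and each message has exponent $1-1=0$. This gives statement 3.

Assume statement 3. Define functions $g_Q(x_Q)$ on regions recursively by

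$$\sum_{Q\subseteq r}g_Q=\log q_r+\sum_{A\subseteq r}H_A.$$

Multiplying by $c_r$ and summing over regions shows that $\sum_Qg_Q$ is constant. Write $g_Q=\sum_{A\subseteq Q}g_{Q,A}$, where $g_{Q,A}$ depends only on $x_A$ and averages to zero in each variable of $A$. This decomposition is unique, so $\sum_Qg_{Q,A}=0$ for $A\ne\emptyset$.

For each $Q$ and each nonempty $A\subseteq Q$, choose a path of arrows from $Q$ to $\bar A$, and add $-g_{Q,A}$ to the log-message on each of its arrows. At every region $Q$, the incoming minus the outgoing log-messages then equal $g_Q$ up to a constant. Summing over $Q\subseteq r$ cancels the arrows inside $r$ and gives $b_r=q_r$. ∎

**Proof of Lemma 4.2.** Put $\hat\varphi(A)=\sum_{r\subseteq A}(-1)^{|A\setminus r|}\varphi(r)$. Then $\sum_rc_r\varphi(r)=\sum_{A\in\mathcal K}\hat\varphi(A)$ and $\varphi(B)=\sum_{A\subseteq B}\hat\varphi(A)$. The deleted simplices are those with $\{u,v\}\subseteq A\subseteq\tau$, so inclusion–exclusion gives (a).

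The distribution in (b) has marginals $p_{\tau-u}$ and $p_{\tau-v}$. Every simplex of $\mathcal K'$ inside $\tau$ lies in one of these two sets, which proves (b).

By (a), $F(q)=F'(q|_{\mathcal K'})+I_q(x_u;x_v\mid x_W)$. The conditional mutual information is nonnegative and vanishes for the Markov extension. This proves (c). ∎

**Proof of Theorem 4.3.** Let $q\in L$ have a zero entry. Put $Z_r=\{x_r:q_r(x_r)=0\}$ and $\ell(p)=\sum_rc_r\,p_r(Z_r)$. For fixed $p\in L$ and $\theta\downarrow0$,

$$F((1-\theta)q+\theta p)-F(q)=-\ell(p)\,\theta\log(1/\theta)+O(\theta).$$

To show that $q$ is not a local minimizer, it thus suffices to find $p$ with $\ell(p)>0$.

Reverse the collapses to obtain $\mathcal K_0\subset\dots\subset\mathcal K_m=\mathcal K$, where $\mathcal K_0$ consists of isolated vertices. Each step $j\ge1$ has data $u,v,\tau,W$ as in Lemma 4.2. By (2),

$$\ell(p)=\sum_{j=0}^m\ell_j(p).$$

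Here $\ell_0(p)=\sum_vp_v(Z_v)$, and $\ell_j(p)$ is the bracket in (2) at step $j$ for $\varphi(r)=p_r(Z_r)$.

Say that step $j\ge1$ *creates a zero* if some $x$ has $q_\tau(x)=0$ while $q_{\tau-u}(x)>0$ and $q_{\tau-v}(x)>0$. Step $0$ creates a zero if some $q_v$ has one. The first step at which $q$ has a zero creates one. Let $k$ be the **last** step that does.

Define $\hat q$ on $\mathcal K_k$ to be uniform if $k=0$, and otherwise the Markov extension of $q|_{\mathcal K_{k-1}}$. Put $p^\varepsilon=(1-\varepsilon)q+\varepsilon\hat q$ on $\mathcal K_k$, and extend it to $\mathcal K$ by successive Markov extensions. For $j<k$, the families $p^\varepsilon$ and $q$ agree on $\mathcal K_j$, so $\ell_j(p^\varepsilon)=0$. Also $\ell_k(p^\varepsilon)=a\varepsilon$, where $a=\hat q_\tau(Z_\tau)$ if $k\geq1$ and $a=\sum_v\hat q_v(Z_v)$ if $k=0$. In both cases $a>0$, because step $k$ creates a zero.

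We claim that, as $\varepsilon\downarrow0$, each entry $p^\varepsilon_r(x)$ has a positive limit if $q_r(x)>0$, and is $O(\varepsilon)$ otherwise. This is clear on $\mathcal K_k$. Suppose it holds on $\mathcal K_{j-1}$, where $j>k$.

- If $q_\tau(x)>0$, all three terms of $p^\varepsilon_{\tau-u}p^\varepsilon_{\tau-v}/p^\varepsilon_W$ have positive limits at $x$.
- If $q_\tau(x)=0$, then $q_{\tau-u}(x)=0$ or $q_{\tau-v}(x)=0$, since step $j$ creates no zero. The corresponding marginal of $p^\varepsilon$ is $O(\varepsilon)$, and it bounds $p_\tau^\varepsilon(x)$.

Summation gives the claim on subsets of $\tau$, which completes the induction.

Now fix $j>k$, and regard $Z_{\tau-u}$, $Z_{\tau-v}$ and $Z_W$ as events on $\tau$. We have $Z_\tau=Z_{\tau-u}\cup Z_{\tau-v}$ and $Z_W\subseteq Z_{\tau-u}\cap Z_{\tau-v}$. Hence

$$\ell_j(p^\varepsilon)=-p^\varepsilon_\tau\big((Z_{\tau-u}\cap Z_{\tau-v})\setminus Z_W\big).$$

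On this event, both factors in the numerator of the Markov extension are $O(\varepsilon)$, and the denominator has a positive limit. So $\ell_j(p^\varepsilon)=O(\varepsilon^2)$.

Therefore $\ell(p^\varepsilon)=a\varepsilon+O(\varepsilon^2)>0$ for small $\varepsilon$. Finally, $F$ attains its minimum on the compact set $L$. A minimizer is strictly positive, hence stationary, and Lemma 3.3 applies. ∎

**Proof of Lemma 4.4.** Write $A\setminus B=\{a_1,\dots,a_k\}$ and $B\setminus A=\{b_1,\dots,b_l\}$. Collapse the pairs $\{a_i,b_j\}$ in lexicographic order. When its turn comes, $\{a_i,b_j\}$ lies in the unique cluster

$$\{a_i,\dots,a_k\}\cup(A\cap B)\cup\{b_j,\dots,b_l\}.$$

The surviving subsets of $\tau$ are exactly the subsets of $A$ or of $B$.

Each split deletes at least one pair. A split is available whenever some $G_\tau$ is disconnected or has a cut vertex. This includes every cluster of size two, because it lies in no other cluster. ∎

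**Proof of Corollary 4.5.** In (a), $r\subseteq\Omega+y$ if and only if $y\in\bigcap_{v\in r}(v-\Omega)$. So $\mathcal K$ is a nerve of convex sets, and (T1) applies. In (c), the graphs $G_\tau$ never have edges, so splitting ends in singletons.

In (b), pieces obtained by splitting the same face share at most one vertex. Suppose splitting ends with a non-singleton cluster $\tau$ inside a face $f$. Every edge of $G_\tau$ is shared with a piece of another cell, so it is a boundary edge of $f$. As $G_\tau$ is 2-connected, it is the whole boundary cycle. Thus $\tau=f$, and each edge of $f$ lies in another final cluster. By the same argument, that cluster is the adjacent face. Connectivity now forces every face to be a cluster, a contradiction. ∎

### B.2 Tropical solutions

**Proof of Proposition 5.2.** Let $\mathcal T$ be the set of Hamiltonians that have a tropical solution. For each ordering of $\Xi$, the level vectors weakly increasing in that order form a polyhedral cone. On this cone the map $\lambda\mapsto\sum_rc_rw_r$ is linear. Hence $\mathcal T$ is a finite union of polyhedral cones, so it is closed. Put $2\delta=\operatorname{dist}_\infty(H,\mathcal T)>0$. Then $\operatorname{dist}_\infty(H',\mathcal T)\ge\delta\beta$ whenever $\|H'-\beta H\|_\infty\le\delta\beta$.

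Suppose $H'$ has a fixed point with beliefs $q$. Since $q$ lies in the relative interior of $L$, we can write it as a convex combination $\sum_\xi\alpha_\xi\xi$ with all $\alpha_\xi>0$. Put $\lambda_\xi=\log(\alpha_{\max}/\alpha_\xi)$. Then

$$\gamma e^{-w_r(x)}\le q_r(x)/\alpha_{\max}\le|\Xi|\,e^{-w_r(x)}.$$

Lemma 3.3 gives $\operatorname{dist}_\infty(H',\mathcal T)\le\sum_r|c_r|\log(|\Xi|/\gamma)$. This bound does not depend on $\beta$, which is a contradiction for large $\beta$. ∎

Below we freely exchange the names of the two states of a spin. This reverses the signs on its edges and carries tropical solutions to tropical solutions. We write $\vee$ and $\wedge$ for coordinatewise maximum and minimum.

**Proof of Lemma 5.3.** Expand all functions in monomials of the spins. A subset of a face $f$ that has at least two elements and is not an edge lies in no other cell, and its monomial does not occur in $H$. So it does not occur in $w_f$. This gives the stated form of $w_f$, with some coefficients $k^f_e$ on the violation indicators. Let $k_e$ be the corresponding coefficient of $w_e$. If $f,f'$ are the two faces at $e$, comparing coefficients gives

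$$k^{f'}_e=J_e+(k_e-k^f_e).\tag{6}$$

Let $k_*$ be the minimum of all the $k^f_e$. We claim that

$$k_e-k^f_e\ge\min\{0,k_*\}.\tag{7}$$

Relabel so that $\sigma=+1$ on $f$, and let $e=uv$. The function $g=w_f-k_e^f\mathbf 1[x_u\ne x_v]$ is a pairwise energy on the path from $u$ to $v$ around $f$. Let $G(x_u,x_v)$ be its minimum over the inner spins. By (3),

$$2(k_e-k_e^f)=G(+,-)+G(-,+)-G(+,+)-G(-,-).$$

Let $y$ and $z$ attain $G(+,-)$ and $G(-,+)$. The path has consecutive vertices $i,j$ with $y_i\ge z_i$ and $y_j\le z_j$. Exchange the parts of $y$ and $z$ from $j$ onward. The two new configurations have ends $(+,+)$ and $(-,-)$. Their total $g$-value is unchanged if $y_i=z_i$ or $y_j=z_j$, and otherwise it changes by $-2k^f_{ij}$. This proves (7).

By (6) and (7), $k_*\ge\min_eJ_e+\min\{0,k_*\}$, which forces $k_*>0$. Then (7) gives $k_e\geq k_e^f>0$.

In the chosen labeling it follows that

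$$w_f(y\vee y')+w_f(y\wedge y')\le w_f(y)+w_f(y').\tag{8}$$

Apply (8) to configurations attaining $w_A(z)$ and $w_B(z)$. Since $z$ is constant, one of their join and meet agrees with $z$ on $A\cup B$, and the other agrees with it on $A\cap B$. This gives (5). ∎

For a vertex $v$, put $\Phi_v=\sum_{r\ni v}c_rw_r$, and let $x^v$ denote $x$ with the spin at $v$ reversed. Faces and edges alternate around $v$, and $w_f\ge w_e$ for $e\subset f$. Therefore

$$\Phi_v(x)\ge w_v(x_v),\qquad\Phi_v(x^v)-\Phi_v(x)=H(x^v)-H(x).\tag{9}$$

**Proof of Lemma 5.4.** List the edges at $v$ cyclically as $e_i=vu_i$ for $0\le i\le d$, with $e_0=e_d=e$. Let $f_i$ be the face between $e_{i-1}$ and $e_i$. These faces meet only in $v$ and in the edges $e_i$. We may therefore relabel so that $\sigma=+1$ on all of them and $s=+1$. Let $\omega$ be the value of $w_e$ at $x_u=+$, $x_v=-$.

We construct $y$ with $y_u=+$, $y_v=-$ and $\Phi_v(y)\le\omega$. Start from these two values on $e_0$. Using (3), choose configurations $a_1,\dots,a_d$ of $f_1,\dots,f_d$ in turn, each extending the values already chosen on $e_{i-1}$, with

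$$w_{f_i}(a_i)=w_{e_{i-1}}(a_i).$$

Starting from the same two values on $e_d$, choose $b_d,\dots,b_1$ in the opposite direction, with

$$w_{f_i}(b_i)=w_{e_i}(b_i).$$

Write $a(i)$ and $b(i)$ for the values that the two sequences give to $u_i$. Positions $0$ and $d$ are treated separately. Since $a(0)=+\ge b(0)$ and $a(d)\le+=b(d)$, some $i$ has $a(i-1)\ge b(i-1)$ and $a(i)\le b(i)$.

Let $y$ equal $a_j$ on $f_j$ for $j<i$, equal $a_i\vee b_i$ on $f_i$, and equal $b_j$ on $f_j$ for $j>i$. These choices agree on all shared edges, including $e_0=e_d$. Extend $y$ arbitrarily to the other vertices. By (8) and (3),

$$w_{f_i}(y)\le w_{e_{i-1}}(y)+w_{e_i}(y)-w_v(-).$$

Consequently

$$\Phi_v(y)\le\sum_{j=0}^dw_{e_j}(y)-\sum_{j=1}^dw_{e_j}(y)=\omega.$$

Reversing $y_v$ repairs the edge $e$, so (9) gives $w_v(+)\le\Phi_v(y^v)\le\omega+J(v)-2J_e$. We also have $w_v(+)\le w_e(+,+)$. The lemma follows because $w_u(+)=\min\{\omega,w_e(+,+)\}$. ∎

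**Proof of Lemma 5.5.** By (5), every satisfying configuration $z$ of a cell $r$ has $w_r(z)\le\sum_{v\in r}w_v(z_v)\le nt$. Let $p^0\in L$ be uniform on the two satisfying configurations of each cell. Write $\sum_rc_rw_r=H+\kappa$. Pairing with $p^0$, for which $\langle H,p^0\rangle=0$, gives $|\kappa|\le Nnt$.

(a) If $\lambda_\xi\le t$, then $w_r\le t$ on the support of each $\xi_r$. Hence $\langle H,\xi\rangle\le2Nnt=\gamma Ct$. If $\xi$ violates $e$ with positive probability, then $\langle H,\xi\rangle\ge\gamma J_e$, so $J_e\le Ct$.

(b) Among the extreme points that violate some edge with positive probability, let $\xi$ have the lowest level $\mu$. Every non-satisfying configuration in the support of $\xi_r$ has $w_r=\mu$. Let $\pi_r$ be the total $\xi_r$-probability of these configurations. A non-satisfying face has at least two violated edges, and each edge lies in two faces. Hence $\sum_f\pi_f\le\sum_e\pi_e$, and

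$$\gamma\min_eJ_e\le\langle H,\xi\rangle\le|\kappa|+Nnt+\mu\Big(\sum_f\pi_f-\sum_e\pi_e\Big)\le\gamma Ct.\qquad∎$$

**Proof of Proposition 5.6, for surfaces other than the sphere.** By (T2), choose $\sigma$ and a cycle $\Gamma$ with sign product $-1$. Order the vertices outside $\Gamma$ so that each has a *parent*, a neighbor that is on $\Gamma$ or earlier in the order.

Give weight $1$ to each edge that is neither a parent edge nor an edge of $\Gamma$. Going through the outside vertices $v$ in reverse order, give the edge from $v$ to its parent the total weight of the other edges at $v$. Let $\eta$ be the total weight assigned so far. Give each edge of $\Gamma$ the same weight $M>2nC\eta$.

Suppose $w$ is a tropical solution. By Lemma 5.4, $\max_sw_v(s)$ at an outside vertex is at most its value at the parent. So $t$ is attained on $\Gamma$. Along each edge $e=uv$ of $\Gamma$, the same lemma gives $w_v(\sigma_es)\le w_u(s)+\eta$.

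Start on $\Gamma$ at a state with $w_u(s)=0$ and go around twice. Since the sign product is $-1$, this reaches both states of every vertex of $\Gamma$. Hence $t\le2n\eta$, and so $M>Ct$.

By Lemma 5.5(a), an extreme point $\xi$ of level $0$ violates no edge of $\Gamma$. Thus $\xi_v(\sigma_es)=\xi_u(s)$ along $\Gamma$, which forces $\xi_v(+)=\xi_v(-)=\frac12$ there. So $w_v\equiv0$ on $\Gamma$, and $t=0$. This contradicts Lemma 5.5(b). ∎

**Proof of Proposition 5.6, for the sphere.** The graph is 2-connected, because every face is bounded by a cycle. Order its vertices by (T3).

Let $\iota_k$ be the sum of $c_r$ over the cells whose first vertex is $v_k$. For $1<k<n$, these cells are $v_k$, some number $m\ge1$ of consecutive edges, and the $m-1$ faces between them. Hence $\iota_k=0$. For $k=1$ they are all the cells at $v_1$, and for $k=n$ only the vertex $v_n$. So $\iota_1=\iota_n=1$.

Take $\sigma\equiv+1$ and $R>2Nn^2C$. For each $k\geq2$, give weight $nR^{n-k}$ to one edge from $v_k$ to an earlier neighbor, and weight $R^{n-k}$ to the other such edges. Then $J(v_k)\le2nR^{n-k}$ for $k\geq2$.

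Suppose $w$ is a tropical solution. Lemma 5.4 and induction give $w_v(s)\le w_{v_1}(s)$ for all $v$ and $s$. After reversing all spins if necessary, $w_{v_1}(+)=0$. Then (5) shows that every $w_r$ vanishes at the all-plus configuration.

Let $D(A)$ be the value of $w_A$ at the all-minus configuration. The function $D$ is increasing, it is submodular within each face, and $D(v_1)=t$. Since $H$ takes the same value at both constant configurations,

$$\sum_rc_rD(r)=0.\tag{10}$$

Lemma 5.5(b) gives $Ct\ge1$. Let $j\in\{1,\dots,n-1\}$ be the least index with $R^{n-j-1}\le Ct$. Put $I=\{v_1,\dots,v_j\}$, $z=v_{j+1}$ and $I'=I\cup\{z\}$. We evaluate the sum in (10) in three steps.

*Vertices in $I$.* Every edge inside $I$ has weight greater than $Ct$. By Lemma 5.5(a), no extreme point of level at most $t$ violates such an edge. By (T3), $I$ is connected, and each nonempty $r\cap I$ is connected along the edges of the cell $r$. So an extreme point of level at most $t$ gives the all-minus event on each nonempty $A\subseteq r\cap I$ the same probability as the event $x_{v_1}=-$. It follows that $D(A)=t$ for all such $A$.

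*The vertex $z$.* The cells that contain $z$ and meet $I$ are the edges $uz$ with $u\in I$, and the faces $f$ containing such an edge. For these, (5) gives

$$D(uz)\le D(f\cap I')\le D(f\cap I)+D(uz)-D(u)=D(uz).$$

The edges in question are consecutive around $z$. Hence $D(r\cap I')$ has a single value $t+\Delta$, with $\Delta\ge0$, on all these cells. Their counting numbers sum to $1-\iota_{j+1}$. The counting numbers of all cells meeting $I$ sum to $\iota_1+\dots+\iota_j=1$. Therefore

$$\sum_rc_rD(r\cap I')=t+(1-\iota_{j+1})\Delta+\iota_{j+1}D(z)\ge t.$$

*Vertices outside $I'$.* For $v\notin I'$, apply (9) to the all-plus configuration and its flip at $v$. This gives

$$D(v)\le J(v)\le2nR^{n-j-2}\le2nCt/R.$$

By (5), $0\le D(r)-D(r\cap I')\le2n^2Ct/R$ for every cell $r$.

Together, the three steps give $\sum_rc_rD(r)\ge t\,(1-2Nn^2C/R)>0$. This contradicts (10). ∎

**Proof of Corollary 5.8.** The lattice in (a) is a polyhedral torus, so Theorem 5.7 applies. In the other cases we use Remark 3.4, and choose the unobserved variables so that they induce a polyhedral sphere.

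In (b), any four variables induce the boundary of a tetrahedron. In (c), the corners of a three-dimensional unit cube induce its six faces. In (d), take the six sites $o\pm(k-1)\mathbf e_i$ for $i=1,2,3$, where $o$ is a central site. A subset of these fits in a window exactly when it contains no opposite pair. They therefore induce the boundary of an octahedron. ∎

### B.3 Small overlaps

**Proof of Theorem 6.1.** If splitting ends in singletons, statement 1 holds by Lemma 4.4. Statement 1 implies 2 by Theorem 4.3, and 2 implies 3. It remains to show that statement 3 fails whenever splitting ends with a non-singleton cluster.

Splitting preserves the bound on overlaps. By Lemma 4.2(c), and because $F$ is additive over connected components, it suffices to treat one nontrivial component of the final complex. So assume that $\mathcal K$ is connected and that every cluster has $|\tau|\geq3$ and a 2-connected graph $G_\tau$.

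Let $G=\bigcup_\tau G_\tau$, a connected graph on $V$. Write $|G|$ and $|G_\tau|$ for numbers of edges, and let $n_e\ge2$ be the number of clusters containing $e\in G$. Apart from vertices, the nonempty simplices with nonzero counting number are the clusters, with $c_\tau=1$, and the edges of $G$, with $c_e=1-n_e$.

Call a signing $\sigma$ of $G$ *admissible* if every cycle within one $G_\tau$ has sign product $+1$. Each cluster then has two satisfying configurations. Let $p^0\in L$ be uniform on them. Let $\epsilon(q)$ be the expected number of violated edges of $G$, let $L_0=\{q\in L:\epsilon(q)=0\}$, and let $\mathcal S(q)=\sum_rc_rS(q_r)$.

*Step 1: for some admissible $\sigma$, the point $p^0$ is the unique maximizer of $\mathcal S$ on $L_0$.* If some admissible signing has a cycle in $G$ of product $-1$, choose it. All vertex marginals on $L_0$ are then uniform, so $L_0=\{p^0\}$.

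Otherwise every admissible signing has the form $\sigma_{uv}=s_us_v$, and these form a space of dimension $n-1$ over $\mathbb F_2$. Admissibility imposes $|G_\tau|-|\tau|+1$ linear conditions per cluster, so

$$|G|-\sum_\tau(|G_\tau|-|\tau|+1)\le n-1.$$

By (1), $\sum_rc_r|r|=n$. Since also $\sum_en_e=\sum_\tau|G_\tau|$,

$$\chi:=\sum_{r\ne\emptyset}c_r=n-\sum_\tau(|\tau|-1)-\sum_{e\in G}(1-n_e)\ge1.$$

Take $\sigma\equiv+1$. Then $L_0$ is the segment between the two constant configurations. On it, $\mathcal S$ is $\chi$ times the binary entropy of the mixing weight, which is maximal only at $p^0$.

*Step 2: near $p^0$, we have $\mathcal S(q)\le\mathcal S(p^0)+O(\epsilon(q))$.* Write $q$ as a convex combination of extreme points. Those outside $L_0$ have total weight at most $\epsilon(q)/\gamma$. Replacing them by $p^0$ gives $q'\in L_0$ with $\|q-q'\|_\infty\le\epsilon(q)/\gamma$. Near $p^0$, the entries at satisfying configurations are bounded away from zero. Their contribution to $\mathcal S(q)$ is therefore $\mathcal S(q')+O(\epsilon(q))$, and $\mathcal S(q')\le\mathcal S(p^0)$.

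Let $B_r$ be the sum of $-q_r\log q_r$ over the non-satisfying configurations of $r$. The remaining contribution to $\mathcal S(q)$ is $\sum_\tau B_\tau-\sum_e(n_e-1)B_e$. For $e\in G_\tau$ and a configuration $y$ violating $e$, concavity gives

$$\sum_{x:\,x_e=y}-q_\tau(x)\log q_\tau(x)\le-q_e(y)\log q_e(y)+q_e(y)\,|\tau|\log2.$$

The edges of $G_\tau$ violated by a non-satisfying $x$ form a nonempty cut. As $G_\tau$ is 2-connected, there are at least two of them. Summing over $e$ and $y$ yields $2B_\tau\le\sum_{e\in G_\tau}B_e+O(\epsilon(q))$. Since $n_e/2\le n_e-1$, the remaining contribution is at most $O(\epsilon(q))$.

*Step 3: conclusion.* Give every edge of $G$ the sign $\sigma_e$ and the coupling $\beta$. This zero-field Ising model has $F=\beta\epsilon-\mathcal S$.

Let $\mathcal U$ be an open neighborhood of $p^0$ on which Step 2 holds. For large $\beta$, every $q\in\mathcal U$ with $\epsilon(q)>0$ has $F(q)>F(p^0)$. By Step 1, $\epsilon$ is bounded away from zero on the compact set $\{q\notin\mathcal U:\mathcal S(q)\ge\mathcal S(p^0)\}$. So for large $\beta$ we also have $F>F(p^0)$ outside $\mathcal U$.

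Every global minimizer therefore has $\epsilon=0$. It has zero entries, so it does not come from a fixed point. ∎

## C. Example

**Example C.1 (Four spins).** Let the clusters be the four triples of four spins, and let $H$ count the disagreeing pairs. We show that $e^{-\beta H}$ has no GBP fixed point for large $\beta$.

*Symmetric solutions.* Suppose the beliefs are invariant under permutations and under global spin reversal. Let $p$ be the probability that a given spin of a triple differs from the other two. Statement 3 of Lemma 3.3 becomes

$$e^\beta=\frac{2(1-3p)}{1-2p},\qquad0<p<\tfrac13.$$

A solution exists exactly when $\beta<\log2$, and $p\to0$ as $\beta\uparrow\log2$. In this limit the beliefs declare disagreement impossible. At $\beta=\log 2$, the true probability that the four spins are not all equal is $11/27$.

*All solutions.* Suppose $w$ is a tropical solution for $H$. Put $x^*_v=+$ if $w_v(+)=0$, and $x^*_v=-$ otherwise. By (8), the zeros of $w_f$ are closed under $\vee$, so $w_r(x^*)=0$ for every cell. By (9), no single flip lowers $H(x^*)$. On four mutually adjacent spins, this forces $x^*$ to be constant. By symmetry we may assume that every $w_r$ vanishes at the all-plus configuration.

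With $D$ as in (10),

$$\sum_f\sum_{e\subset f}\big(D(f)-D(e)\big)+\sum_{e=uv}\big(D(u)+D(v)-D(e)\big)=3\sum_rc_rD(r)=0.$$

Every term on the left is nonnegative, so every term vanishes. Hence $D(v)=t$ for all vertices and $D(e)=2t$ for all edges, where $t>0$ by Lemma 5.5(b). By (3), $w_e(+,-)=w_e(-,+)=t$. Thus $w_e$ is an affine function of the spins, which contradicts Lemma 5.3. Proposition 5.2 now gives the claim.
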